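# On the Glivenko-Cantelli Problem for Mixed-Integer Linear Recourse: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pflug, Ruszczyński and Schultz proved that empirical means of a mixed-integer linear recourse function converge uniformly to its expectation, almost surely. Their assumptions are rational recourse matrices, complete recourse, dual feasibility, an integrable envelope for the right-hand sides, and $P$-stability of the events that the right-hand side falls into a half-space. We give a short proof of this theorem from textbook facts on measures and polyhedra. It uses neither Talagrand's theorems on stable classes nor the structure theory of mixed-integer value functions.

*Key words:* Stochastic Programming, Mixed-Integer Recourse, Empirical Measures, Uniform Convergence, Stable Classes.

## 1 Introduction

In two-stage stochastic programming, a decision is taken before the random data are known, and a corrective action follows once they have been observed. If the correction involves indivisible quantities, one arrives at the problem

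$$\min_{x\in X}\Big[c^Tx+\int \Phi(b(x,\omega))\,P(d\omega)\Big], \tag{1.1}$$

where

$$\Phi(t)=\min\big\{q^Ty+q'^Ty' \;\big|\; Wy+W'y'=t,\ y\in\mathbb Z_+^{n_y},\ y'\in\mathbb R_+^{n'_y}\big\},\qquad t\in\mathbb R^m. \tag{1.2}$$

Here $X$ is the set of first-stage decisions, $(\Omega,\Sigma,P)$ is a probability space, and $b(x,\cdot):\Omega\to\mathbb R^m$ is measurable for each $x\in X$.

Let $s=(s_1,s_2,\dots)$ be an independent sample from $P$, with empirical measures $P_n=\frac1n\sum_{i=1}^n\delta_{s_i}$. The question is whether the two functions

$$F_n(x)=\int\Phi(b(x,\omega))\,P_n(d\omega),\qquad F(x)=\int\Phi(b(x,\omega))\,P(d\omega) \tag{1.3}$$

satisfy $\sup_{x\in X}|F_n(x)-F(x)|\to0$ almost surely. The difficulty is that $\Phi$ has jumps. Pflug, Ruszczyński and Schultz [9, Proposition 3.1] gave a positive answer for rational, complete and dual feasible recourse, provided that $b$ has an integrable envelope and the events $\{a^Tb(x,\cdot)\le a_0\}$ form $P$-stable families.

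Their proof rests on two bodies of theory. From parametric integer programming [1, 2] it takes a partition into cells on which $\Phi$ is Lipschitz, the local finiteness of that partition, and a proximity estimate. From Talagrand [11] it takes the Glivenko-Cantelli criterion, the description of instability by shattering, and the persistence of stability under lattice operations. These are joined by a refinement of the partition and a shattering argument.

We replace all of this by two direct observations.

- Subtracting integer recession directions bounds the second-stage solutions. Hence the sublevel sets of $\Phi$ in a cube are finite unions of polyhedra.
- Along almost every sample, the limit densities of sets from a stable family take only the values 0 and 1. Hence uniform convergence holds for any function of finitely many such sets.

The theorem then follows by rounding the values of $\Phi$.

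Some comments on earlier work are in order. The reduction to half-spaces and the truncation by the envelope come from [9]. The subtraction of recession directions is Meyer's device [7]. The statement of our Proposition 2.4 is known: it follows from Theorem 2 and Proposition 24 of [11], and a general preservation theorem for Glivenko-Cantelli classes is due to van der Vaart and Wellner [13]. For later treatments of Talagrand's criterion, see [12] and [4, §465]. Laws of large numbers in several variables belong to that theory, and our Lemma 2.3 is essentially Hoeffding's [6]. Reading an irregular set off a weak limit of indicator functions is also an established idea; see van Handel [5, Proposition 2.4]. We claim none of these devices as new. The contribution is the short route through them, in which one limit density, taken for $(P+P_n)/2$, gives uniform convergence and closure under Boolean operations together.

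Finer asymptotic results are available in more special settings. Eichhorn and Römisch [3] obtain central limit theorems for right-hand sides $h(\omega)-T(\omega)x$, and Nguyen, Westerhout and Guo [8] obtain rates for integrands of finite Vapnik-Červonenkis complexity. Neither setting covers the distribution-dependent hypothesis of [9].

Section 2 proves the two observations, Section 3 deduces the theorem, and Section 4 contains some closing comments.

## 2 Prerequisites on stable families and value functions

We write $\mathbf 1_C$ for the indicator function of $C$, $\triangle$ for symmetric difference, and $\|\cdot\|$ for the maximum norm. Powers of measures are product measures.

**Definition 2.1.** A family $\mathcal F$ of integrable functions on $\Omega$ is a *$P$-uniformity class* if $\sup_{\varphi\in\mathcal F}\big|\int\varphi\,d(P_n-P)\big|\to0$ for almost all $s$.

**Definition 2.2.** For a family $\mathcal C\subseteq\Sigma$ and $k\ge1$, put

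$$D_k=\bigcup_{C\in\mathcal C}(\Omega\setminus C)^k\times C^k\subseteq\Omega^{2k}.$$

The family is *$P$-stable* if every $A\in\Sigma$ with $P(A)>0$ admits some $k$ with $P^{2k}(A^{2k}\cap D_k)<P(A)^{2k}$.

This is Definition 2.2 of [9] for indicator functions. If $D_k$ is not in the product $\sigma$-algebra, the probability is read as an outer measure and $D_k$ is replaced by a measurable hull. This leaves the inequalities unchanged, and $D_k$ still contains every $(\Omega\setminus C)^k\times C^k$.

To treat $P$ and $P_n$ simultaneously, we work with

$$Q_n=\tfrac12(P+P_n).$$

**Lemma 2.3.** *For each measurable $E\subseteq\Omega^k$, we have $Q_n^k(E)\to P^k(E)$ almost surely.*

*Proof.* The number $Q_n^k(E)$ is the average, over $(i_1,\dots,i_k)\in\{1,\dots,n\}^k$, of the terms

$$\Big(\tfrac12(P+\delta_{s_{i_1}})\otimes\dots\otimes\tfrac12(P+\delta_{s_{i_k}})\Big)(E)\in[0,1].$$

A term with distinct indices has mean $P^k(E)$, and terms with disjoint index sets are independent. Only a fraction $O(1/n)$ of all $2k$-tuples of indices contain a repetition, so the mean square of $Q_n^k(E)-P^k(E)$ is $O(1/n)$. This is summable over $n=j^2$, which gives almost sure convergence along the squares. Since $n^kQ_n^k(E)$ is nondecreasing in $n$, the whole sequence converges. $\square$

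**Proposition 2.4.** *Let $\mathcal C_1,\dots,\mathcal C_p$ be $P$-stable, and let $\theta:\{0,1\}^p\to\mathbb R$. Then the functions $\theta(\mathbf 1_{C_1},\dots,\mathbf 1_{C_p})$, $C_l\in\mathcal C_l$, form a $P$-uniformity class.*

*Proof.* A set in a product $\sigma$-algebra is generated by countably many rectangles. Hence there is a countable algebra $\mathcal A\subseteq\Sigma$ such that, for all $p$ families and all $k$, the set $D_k$ belongs to $\sigma(\mathcal A)^{\otimes2k}$. Call a finite union of rectangles with sides in $\mathcal A$ a *block*. By Lemma 2.3, almost every sample satisfies the countably many relations

$$Q_n(B)\to P(B),\qquad Q_n^{2k}(R\cap D_k)\to P^{2k}(R\cap D_k), \tag{2.1}$$

where $B\in\mathcal A$, $R\subseteq\Omega^{2k}$ is a block, and $D_k$ is any of these sets. Fix such a sample.

Suppose that uniform convergence fails for it. Then there are $\varepsilon>0$ and, for infinitely many $n$, sets $C_{l,n}\in\mathcal C_l$ such that

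$$\Big|\int\varphi_n\,d(P_n-P)\Big|\ge\varepsilon,\qquad \varphi_n=\theta(\mathbf 1_{C_{1,n}},\dots,\mathbf 1_{C_{p,n}}). \tag{2.2}$$

By diagonal selection, pass to a subsequence along which $Q_n(B\cap C_{l,n})$ converges for all $l$ and all $B\in\mathcal A$. All limits below are taken along this subsequence.

Fix $l$ and write $C_n=C_{l,n}$. The set function $B\mapsto\lim Q_n(B\cap C_n)$ is additive and dominated by $P$, so it extends to a measure on $\sigma(\mathcal A)$ dominated by $P$. Its Radon-Nikodym density is a $\sigma(\mathcal A)$-measurable function $g:\Omega\to[0,1]$ with

$$Q_n(B\cap C_n)\to\int_Bg\,dP,\qquad Q_n(B\setminus C_n)\to\int_B(1-g)\,dP\qquad(B\in\mathcal A). \tag{2.3}$$

We show that $A=\{0<g<1\}$ is a null set. For $k\ge1$, let

$$G(\omega_1,\dots,\omega_{2k})=\prod_{i=1}^k\big(1-g(\omega_i)\big)\prod_{i=k+1}^{2k}g(\omega_i).$$

Splitting a block $R$ into disjoint rectangles, we obtain from (2.3) and (2.1)

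$$\int_RG\,dP^{2k}=\lim Q_n^{2k}\Big(R\cap\big((\Omega\setminus C_n)^k\times C_n^k\big)\Big)\le\lim Q_n^{2k}(R\cap D_k)=P^{2k}(R\cap D_k).$$

By the monotone class theorem, the inequality between the outer terms holds for all $R\in\sigma(\mathcal A)^{\otimes2k}$. Taking $R=\Omega^{2k}\setminus D_k$ shows that $G=0$ almost everywhere outside $D_k$. But $G>0$ on $A^{2k}$, so $P^{2k}(A^{2k}\cap D_k)=P(A)^{2k}$. This holds for every $k$, and stability forces $P(A)=0$.

Thus $g=\mathbf 1_C$ almost surely for some $C\in\sigma(\mathcal A)$. Given $\delta>0$, choose $B_l\in\mathcal A$ with $P(B_l\triangle C)<\delta$. Applying (2.3) to $B_l$ and its complement gives

$$\lim Q_n(B_l\triangle C_{l,n})=P(B_l\triangle C)<\delta.$$

Do this for every $l$, and put $\varphi=\theta(\mathbf 1_{B_1},\dots,\mathbf 1_{B_p})$. This is an $\mathcal A$-simple function, so $\int\varphi\,d(P_n-P)=2\int\varphi\,d(Q_n-P)\to0$ by (2.1). It agrees with $\varphi_n$ outside $\bigcup_l(B_l\triangle C_{l,n})$. Therefore

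$$\limsup\Big|\int\varphi_n\,d(P_n-P)\Big|\le2\limsup\int|\varphi_n-\varphi|\,dQ_n\le4p\,\delta\max|\theta|.$$

For small $\delta$ this contradicts (2.2). $\square$

We turn to the value function. As in [9], the assumptions are

$$W\text{ and }W'\text{ are rational, and (1.2) is feasible for every }t\in\mathbb R^m, \tag{2.4}$$

$$W^Tu\le q\ \text{ and }\ W'^Tu\le q'\ \text{ for some }u\in\mathbb R^m. \tag{2.5}$$

Three standard facts on polyhedra will be used (see [10]).

- For a rational matrix $V$, the cone $\{z\ge0: Vz=0\}$ is generated by finitely many integer vectors.
- Every point of $\{z\ge0:Vz=t\}$ is the sum of an element of this cone and a convex combination of basic feasible solutions.
- An affine image of a polyhedron is a polyhedron.

**Proposition 2.5.** *Under (2.4) and (2.5), the minimum in (1.2) is attained, and*

(i) *there is $\gamma>0$ with $|\Phi(t)|\le\gamma(1+\|t\|)$ for all $t$;*

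(ii) *for all $M>0$ and $r\in\mathbb R$, the set $\{t:\|t\|\le M,\ \Phi(t)\le r\}$ is a finite union of polyhedra.*

*Proof.* Write $z=(y,y')$, $V=(W,W')$ and $d=(q,q')$. Let $z_1,\dots,z_N$ be integer generators of $\{z\ge0:Vz=0\}$. By (2.5), $d^Tz_i\ge u^TVz_i=0$.

Let $z$ be feasible in (1.2). Write $z=z_0+\sum_i\lambda_iz_i$, where $\lambda_i\ge0$ and $z_0$ is a convex combination of basic feasible solutions of $Vz=t$, $z\ge0$. Consider

$$\bar z=z-\sum_i\lfloor\lambda_i\rfloor z_i=z_0+\sum_i\big(\lambda_i-\lfloor\lambda_i\rfloor\big)z_i.$$

The first expression shows that $V\bar z=t$, that the $y$-part of $\bar z$ is integer, and that $d^T\bar z\le d^Tz$. The second shows that $\bar z\ge0$. Each basic solution is the image of $t$ under one of finitely many linear maps, so the second expression also gives

$$\|\bar z\|\le\kappa(1+\|t\|),$$

with $\kappa$ depending only on $V$. The minimization may therefore be restricted to the feasible points obeying this bound. They form a nonempty compact set, which proves attainment and (i).

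It also follows that, for $\|t\|\le M$, we have $\Phi(t)\le r$ exactly when $t$ lies in one of the finitely many polyhedra

$$\big\{Wy+W'y' : y'\ge0,\ q'^Ty'\le r-q^Ty\big\},\qquad y\in\mathbb Z_+^{n_y},\ \|y\|\le\kappa(1+M).$$

This proves (ii). $\square$

## 3 Uniform convergence

We can now prove the theorem of [9].

**Proposition 3.1.** *Assume (2.4), (2.5), and that*

(i) *for each $a\in\mathbb R^m$ and $a_0\in\mathbb R$, the family of sets $\{\omega: a^Tb(x,\omega)\le a_0\}$, $x\in X$, is $P$-stable;*

(ii) *there is an integrable function $v$ such that, almost surely, $\|b(x,\omega)\|\le v(\omega)$ for all $x\in X$.*

*Then the functions $\Phi(b(x,\cdot))$, $x\in X$, form a $P$-uniformity class. That is, $\sup_{x\in X}|F_n(x)-F(x)|\to0$ almost surely.*

*Proof.* By Proposition 2.5, $\Phi$ is a Borel function of linear growth, so each $\Phi(b(x,\cdot))$ is integrable by (ii). For $M\in\mathbb N$, define

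$$\psi(t)=\begin{cases}\lceil M\Phi(t)\rceil/M&\text{if }\|t\|\le M,\\ 0&\text{otherwise.}\end{cases}$$

By Proposition 2.5, $\psi$ takes finitely many values, each on a finite Boolean combination of closed half-spaces. Hence $\psi=\theta(\mathbf 1_{H_1},\dots,\mathbf 1_{H_p})$ for some closed half-spaces $H_1,\dots,H_p$ and some $\theta:\{0,1\}^p\to\mathbb R$. By (i), Proposition 2.4 applies to the families $\mathcal C_l=\{\{b(x,\cdot)\in H_l\}:x\in X\}$. It shows that the functions $\psi(b(x,\cdot))$, $x\in X$, form a $P$-uniformity class.

Outside the null set in (ii), which the sample almost surely avoids, we have for all $x\in X$

$$\big|\Phi(b(x,\cdot))-\psi(b(x,\cdot))\big|\le e_M:=\frac1M+\gamma(1+v)\mathbf 1_{\{v>M\}}.$$

The strong law of large numbers for the single function $e_M$ now yields

$$\limsup_{n\to\infty}\,\sup_{x\in X}|F_n(x)-F(x)|\le2\int e_M\,dP\qquad\text{almost surely.}$$

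As $M\to\infty$, the right-hand side tends to zero by dominated convergence. $\square$

**Remark 3.2.** In [9], stability is required for each fixed $a$ with both $x$ and $a_0$ varying. Subfamilies of stable families are stable, so that hypothesis implies (i). Thus Proposition 3.1 contains the original theorem in full.

**Remark 3.3.** The null set in (ii) does not depend on $x$. This is how the assumption is used in [9], and no other reading is possible. Take $\Omega=X=(0,1]$ with Lebesgue measure, $\Phi(t)=|t|$, and $b(x,\omega)=\omega^{-2}\mathbf 1_{\{\omega=x\}}$. Every half-space event differs from $\emptyset$ or $\Omega$ by at most one point, so $D_2$ is null and stability holds. Each $b(x,\cdot)$ vanishes almost surely, so $F=0$. Nevertheless, $\sup_xF_n(x)\ge n^{-1}\max_{i\le n}s_i^{-2}\to\infty$ almost surely.

## 4 Concluding remarks

The proof uses only two properties of $\Phi$: linear growth, and sublevel sets that are finite unions of polyhedra within each cube. No continuity of $\Phi$ between its jumps is needed, and the stability of the family $\Phi(b(x,\cdot))$ never has to be verified. The set $X$ serves only as an index set, so joint measurability of $b$ is not required either.

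A reader willing to quote the same results of Talagrand as [9] can omit Lemma 2.3 and the proof of Proposition 2.4. What remains is the two short proofs of Propositions 2.5 and 3.1.

Sufficient conditions for the stability hypothesis carry over unchanged. In particular, [9, Lemma 3.2] verifies it when the functions $b(x,\cdot)$ lie in a finite-dimensional vector space, as for $b(x,\omega)=h(\omega)-T(\omega)x$. That lemma plays no part in the proof above. Like the original argument, ours gives no rate of convergence.
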